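# Minimax bounds for the tail index of an integrated conditional Pareto-Weibull-type model with a varying tail type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of the conditional tail index when the tail type $\tau$ is a given Lipschitz function of the covariate and the second order term obeys a power bound. Suppose that the log-log slope of the tail has $k$-th derivatives in the covariate bounded by a log-convex sequence $M_k$. At a point where $0<\tau<1/2$ and $\nabla\tau\neq0$, the suitably tuned local log-excess estimator is asymptotically minimax, constant included, if and only if $M_k/(M_{k-1}k^2\ln k)\to\infty$. In smoother classes it pays to extrapolate from covariate values with heavier tails. For the logarithmic Denjoy classes and any $\tau\not\equiv0$ we find the exact order of the logarithm of the minimax risk. In these classes a Weibull-tail coefficient can be estimated faster than any power of $1/\ln n$, which is impossible with $n$ observations taken at the point itself.

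**Key words and phrases:** Extremes, minimax risk, quasianalytic classes, regression, tail index.

## 1 Introduction

Nonparametric tail estimators in the presence of a random covariate are usually local: a univariate estimator is applied to the responses whose covariates are close to the point of interest. Examples are given by Stupfler (2013) for the extreme value index and by de Wet *et al.* (2016) for the Weibull-tail coefficient. Goegebeur *et al.* (2015) treated Pareto-type and Weibull-type tails together, using the family of Gardes *et al.* (2011). Their estimator is consistent and asymptotically normal, with a normalisation of order $o(\ln n)$ outside the Pareto case. For samples without covariates, lower bounds were obtained by Hall and Welsh (1984), Drees (2001) and Beirlant *et al.* (2006). We know of none for the conditional Pareto-Weibull-type model.

A distinctive feature of this model is that the type of the tail may change with the covariate. The index is much easier to estimate where the type is heavier, so the most informative observations need not be the nearest ones. In this paper we find the degree of smoothness at which this starts to matter, and we measure the resulting gain.

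Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $Y>0$. The covariate has a fixed density, bounded away from zero on its compact convex support $\mathcal X\subset\mathbb R^q$, and $x$ is an interior point of $\mathcal X$. Fix a Lipschitz function $\tau:\mathcal X\to[0,1]$ and put $D_t(s):=\int_1^s y^{t-1}dy$. Let $Q(s;z)$ be the quantile of order $1-e^{-s}$ of $\ln Y$ given $X=z$. We write the model as

$$Q(s;z)=G(D_{\tau(z)}(s);z),\quad s\ge1,\qquad G(u;z)=G(0;z)+\int_0^u g(y;z)\,dy. \tag{1}$$

For fixed $A>0$, $\rho<0$ and $K>1$, let $\mathcal F$ be the class of distributions (1) such that

- $g$ is continuous with values in $[1/K,K]$,
- $G(0;\cdot)$ and all $g(u;\cdot)$ are $K$-Lipschitz,
- $|g(u;z)-\theta(z)|\le Ae^{\rho u}$ for all $u\ge0$ and $z\in\mathcal X$.

The target is $\theta(x)$. It is a Weibull-tail coefficient if $\tau(x)=0$ and an extreme value index if $\tau(x)=1$. In the notation of Goegebeur *et al.* (2015), $G(u;z)=\ln H^{\leftarrow}(e^u;z)$, and its slope is $g(u;z)=\theta(z)+b(e^u;z)$. The distributions in our lower bounds satisfy their second order condition, so adding that condition changes none of the results.

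For a positive sequence $M=(M_k)_{k\ge1}$, let $\mathcal C(M)$ be the set of smooth functions $f$ on $\mathcal X$ with $|\partial_v^kf|\le M_k$ for all $k\ge1$ and all unit vectors $v$. Smoothness can be imposed on the index alone or on the whole slope:

$$\mathcal F_\theta(M):=\{P\in\mathcal F:\theta\in\mathcal C(M)\},\qquad \mathcal F_g(M):=\{P\in\mathcal F_\theta(M):g(u;\cdot)\in\mathcal C(M)\text{ for all }u\}.$$

The minimax risk of a class $\mathcal G$ is

$$R_n(\mathcal G):=\inf_{T_n}\sup_{P\in\mathcal G}\mathbb E|T_n-\theta(x)|.$$

Estimators may use the function $\tau$ unless we state otherwise. Estimators of $\theta(x)$ are projected onto $[1/K,K]$, and are set equal to 1 when undefined.

Let $Z_{1,p}\le\dots\le Z_{p,p}$ be the ordered responses with covariate in the Euclidean ball $B(x,h)$. The estimator of Goegebeur *et al.* (2015) is

$$\widehat\theta(k_x;x):=\frac{1}{\mu(\ln(p/k_x))}\frac1{k_x}\sum_{i=1}^{k_x}\ln\frac{Z_{p-i+1,p}}{Z_{p-k_x,p}},\qquad \mu(s):=\int_0^\infty\big(D_{\tau(x)}(s+y)-D_{\tau(x)}(s)\big)e^{-y}dy.$$

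Throughout we write

$$\tau_0:=\tau(x),\qquad L:=\ln\ln n,\qquad s_n:=\ln n+L,\qquad N:=|\rho|D_{\tau_0}(\ln n),\qquad \varepsilon_n:=Ae^{-N}.$$

The positive constants $c,C$ may change from line to line, but depend neither on $n$ nor on the distribution in the class. Inequalities are meant for large $n$.

Theorem 1 shows that $\varepsilon_n$ is the error of local estimation when $\tau_0<1/2$. The main results are Theorems 2 and 3. The former needs the following description of how the type increases near $x$.

**Assumption $T(\kappa)$** *There exist $\kappa\ge1$ and a unit vector $v$ such that $\tau(z)-\tau_0\le C|z-x|^\kappa$ for $z$ near $x$, and $\tau(x+rv)-\tau_0\ge cr^\kappa$ for small $r>0$.*

A nonzero gradient gives $\kappa=1$, and a nondegenerate minimum gives $\kappa=2$.

## 2 Asymptotic properties

We use two elementary bounds, valid for $0\le t\le t'\le1$ and $1<s\le s'$:

$$\tfrac12(t'-t)\ln s\le\frac{D_{t'}(s)}{D_t(s)}-1\le s^{t'-t}-1,\qquad 0\le D_t(s')-D_t(s)\le(s'-s)s^{t-1}. \tag{2}$$

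The first follows from $D_t(s)=\int_0^{\ln s}e^{ty}dy$. In particular, if $\tau_0<1$, $t_n\ge\tau_0$ and $(t_n-\tau_0)L\to0$, then

$$\varepsilon_n\exp\{-2(t_n-\tau_0)NL-o(1)\}\le A\exp(\rho D_{t_n}(s_n))\le\varepsilon_n. \tag{3}$$

Our first result provides the benchmark.

**Theorem 1** *(i) If $\tau_0<1/2$, $h=\exp(-\sqrt{\ln n})$ and $k_x=\lceil h^{-3}\rceil$, then*

$$\sup_{\mathcal F}\mathbb E|\widehat\theta(k_x;x)-\theta(x)|\le(1+o(1))\varepsilon_n.$$

*(ii) Let $\tau_0<1$ and let $M$ be arbitrary. Every estimator using only the observations with $X_i\in B(x,1/\ln n)$ has maximal risk at least $(1-o(1))\varepsilon_n$ on $\mathcal F_g(M)$. So does every estimator based on $n$ independent observations from the law of $Y$ given $X=x$.*

**Proof:** (i) We use the notation and the bounds in the proof of Lemma 1. Outside an event of probability $O(e^{-c/h})$, we have $p\ge cnh^q$ and $|S-s|\le h$, where

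$$S:=E_{p-k_x,p},\qquad s:=\ln(p/k_x)=\ln n-O(\sqrt{\ln n}).$$

Given $p$ and $S$, the $k_x$ largest exponential variables are, up to order, distributed as $S+E_i'$, with the $E_i'$ independent standard exponential. Put

$$W:=\frac1{k_x\mu(s)}\sum_{i=1}^{k_x}\big(D_{\tau_0}(S+E_i')-D_{\tau_0}(S)\big).$$

By (1) and (6), the estimator satisfies, before projection,

$$|\widehat\theta(k_x;x)-\theta(x)W|\le Ae^{\rho D_{\tau_0}(S)}W+\frac{Ch}{k_x\mu(s)}\sum_{i=1}^{k_x}(S+E_i')^2.$$

The summands of $W$ lie in $[0,E_i']$ and have conditional mean $\mu(S)$. Moreover, $\mu$ is 1-Lipschitz on $[1,\infty)$ and $\mu(s)\ge c/s$. Hence $\mathbb E(|W-1|\mid p,S)\le Ch\ln n$, and the risk is at most

$$Ae^{\rho D_{\tau_0}(s-1)}+Ch(\ln n)^3.$$

Since $\tau_0<1/2$, the first term is equivalent to $\varepsilon_n$ by (2), and the second is $o(\varepsilon_n)$.

(ii) Let $t_n$ be the maximum of $\tau$ on $B(x,1/\ln n)$, so that $(t_n-\tau_0)NL\to0$. Apply the last statement of Lemma 2 to this ball and the constant function $f_n=A\exp(\rho D_{t_n}(s_n))$. By (3), $f_n\sim\varepsilon_n$. ∎

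We now determine when the remaining observations are useful. Under $T(\kappa)$, define

$$w(k):=\begin{cases}k^{1+1/\kappa}(\ln(k+1))^{1/\kappa}&\text{if }\tau_0>0,\\ k^{1+2/\kappa}&\text{if }\tau_0=0.\end{cases}$$

**Theorem 2** *Assume $T(\kappa)$, and let $M_k=m_1\cdots m_k$ with $(m_k)$ positive and nondecreasing.*

*(i) Let $\tau_0<1/2$ and $\beta:=\liminf_{k\to\infty}m_k/w(k)\in[0,\infty]$. With constants $c,C$ independent of $M$,*

$$\exp(-C\beta^{-\kappa})\le\liminf_{n\to\infty}\frac{R_n(\mathcal F_g(M))}{\varepsilon_n}\le\exp(-c\beta^{-\kappa}).$$

*Consequently, the maximal risk on $\mathcal F_g(M)$ of the estimator in Theorem 1(i) is equivalent to the minimax risk if and only if $\beta=\infty$. It is of the same order as the minimax risk if and only if $\beta>0$.*

*(ii) Let $0<\tau_0<1$, $\kappa=1$ and $M_k=(k!)^\sigma$ with $1<\sigma\le\min(2,1/\tau_0)$. Then*

$$\ln\frac{\varepsilon_n}{R_n(\mathcal F_g(M))}\asymp(\ln n)^{\tau_0(2-\sigma)}\ln\ln n.$$

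For $\kappa=1$ and $0<\tau_0<1/2$, the local estimator is thus exactly optimal on the Gevrey classes of order $\sigma>2$, and on every larger subclass of $\mathcal F$. At $\sigma=2$ it already loses a power of $\ln n$.

**Proof:** We first establish a lower and an upper bound, both valid for all $\tau_0<1$.

For the lower bound, let $\bar w$ be a function as in Lemma 3 with $(N/\bar w(N))^\kappa L\to0$, and suppose that $m_k\ge\lambda\bar w(k)$ for large $k$. Take the function $\varphi$ of that lemma. It is supported in a ball of radius $r_n\le CN/(\lambda\bar w(N))$. Let $t_n$ be the maximum of $\tau$ on $B(x,r_n)$, and put

$$f_n(z):=A\exp(\rho D_{t_n}(s_n))\,\varphi(z-x).$$

Then $|\partial_v^kf_n|\le Ae^{-N/2}M_k$, and $f_n$ vanishes wherever $\tau>t_n$. Lemma 2(ii), $T(\kappa)$ and (3) give

$$R_n(\mathcal F_g(M))\ge\varepsilon_n\exp\Big\{-C\Big(\frac N{\lambda\bar w(N)}\Big)^\kappa NL-o(1)\Big\}. \tag{4}$$

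For the upper bound, we estimate the slope at points of heavier type, where larger values of $u$ are observed, and extrapolate back to $x$. Let $k:=\lceil2N\rceil$, and let $r\to0$ satisfy $0<r\le k/(2e^2m_k)$. Put

$$z_j:=x+r(1+j/k)v,\qquad j=1,\dots,k.$$

Let $\omega_j$ be the Lagrange weights which evaluate at $x$ the polynomial interpolating at these points along the line. For $f\in\mathcal C(M)$,

$$\sum_j|\omega_j|\le\sum_j\frac{(2k)^{k-1}}{(j-1)!(k-j)!}\le(4e)^k,\qquad \Big|f(x)-\sum_j\omega_jf(z_j)\Big|\le\frac{(2rm_k)^k}{k!}\le e^{-k}.$$

Set

$$h:=e^{-4k}(\ln n)^{-3},\qquad s^*:=\ln(nh^{q+3}),\qquad u:=\min_jD_{\tau(z_j)}(s^*),\qquad \eta:=1/\ln n.$$

Since $L=O(N)$, we have $s^*=\ln n-O(N)\sim\ln n$. The function $\bar g(z):=(G(u;z)-G(u-\eta;z))/\eta$ belongs to $\mathcal C(M)$, and $|\bar g(x)-\theta(x)|\le Ae^{\rho(u-\eta)}$.

Each of $G(u;z_j)$ and $G(u-\eta;z_j)$ equals $Q(s;z_j)$ for a known $s\in[2,s^*]$. Lemma 1 therefore provides estimates $\widehat g_j$ with $\max_j|\widehat g_j-\bar g(z_j)|\le Ce^{-4k}$, outside an event of probability at most $6ke^{-c/h}=O(e^{-k})$. It follows that $\sum_j\omega_j\widehat g_j$ has risk at most $Ae^{\rho(u-\eta)}+Ce^{-k}$. By (2) and $T(\kappa)$,

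$$|\rho|(u-\eta)\ge N+cr^\kappa NL-CN(\ln n)^{\tau_0-1},$$

and hence

$$R_n(\mathcal F_g(M))\le\varepsilon_n\exp\{-cr^\kappa NL+CN(\ln n)^{\tau_0-1}\}+Ce^{-2N}. \tag{5}$$

(i) We have $\ln N\sim\tau_0L$ if $\tau_0>0$, and $N=|\rho|L$ if $\tau_0=0$. In both cases $(N/w(N))^\kappa NL\asymp1$. The left inequality follows from (4) with $\bar w=w$ and $\lambda\uparrow\beta$.

If $\lambda>\beta$, then $m_k\le\lambda w(k)$ for infinitely many $k$. As $n$ grows, $\lceil2N\rceil$ takes every large integer value, so along a subsequence we can use (5) with $r=k/(2e^2\lambda w(k))$. Since $N(\ln n)^{\tau_0-1}\to0$, the lower limit is at most $\exp(-c\lambda^{-\kappa})$. Now let $\lambda\downarrow\beta$. For $\beta=\infty$ the right inequality follows from Theorem 1(i).

The last two assertions hold because, by both parts of Theorem 1, the maximal risk of the estimator on $\mathcal F_g(M)$ is equivalent to $\varepsilon_n$.

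(ii) Use (4) with $\bar w(k)=k^\sigma$, and (5) with $r=k^{1-\sigma}/(2e^2)$. The leading term in both exponents has order $N^{2-\sigma}L\asymp(\ln n)^{\tau_0(2-\sigma)}L$. This tends to infinity and is $o(N)$. It also dominates $N(\ln n)^{\tau_0-1}$, because $\sigma\tau_0\le1$. ∎

In a quasianalytic class, information can be carried over a fixed distance, and the power of $\ln n$ in the exponent can change. The next result covers every value $\tau_0\in[0,1]$ and does not need $T(\kappa)$.

**Theorem 3** *Let $\tau\not\equiv0$ and $M_k=C_0\,k!\,(\nu\ln(k+e))^k$, with $C_0\ge1$ and $\nu>0$. Put $\alpha:=\pi\nu/2$ and*

$$t_\theta:=\max_{z\in\mathcal X}\tau(z)e^{-\alpha|z-x|},\qquad t_g:=\max_{z\in\mathcal X}\min\{\tau(z),e^{-\alpha|z-x|}\}.$$

*Then*

$$-\ln R_n(\mathcal F_\theta(M))\asymp(\ln n)^{t_\theta},\qquad -\ln R_n(\mathcal F_g(M))\asymp(\ln n)^{t_g}.$$

*The first order is attained by an estimator that does not use $\tau$.*

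**Proof:** We begin with the lower bounds on the risk. Let $t\in(0,1]$ stand for $t_\theta$ or $t_g$. Let $f_n$ be the function of Lemma 5 with $a=tL$ and $\lambda=30+3|\rho|/t$. Then

$$f_n(x)\ge\exp(-C(\ln n)^t),\qquad f_n(z)\le\exp\big(-\lambda(\ln n)^{t\exp(\alpha|z-x|)}\big).$$

For $t'\in[t,1]$ we have $D_{t'}(s_n)\le2(\ln n)^{t'}/t$. Hence, uniformly in such $t'$,

$$\exp(-\lambda(\ln n)^{t'})\le A\exp(\rho D_{t'}(s_n)).$$

If $t=t_\theta$, then $te^{\alpha|z-x|}\ge\max(t,\tau(z))$, so Lemma 2(i) applies. If $t=t_g$, then $\tau(z)>t$ forces $te^{\alpha|z-x|}\ge1$, and so $f_n(z)\le n^{-2}$. Thus Lemma 2(ii) applies with $t_n=t$.

For the upper bounds, take $h:=n^{-1/(2q+6)}$. By Lemma 1, any $O(h^{-q})$ quantiles $Q(s;z)$ with $2\le s\le\frac12\ln n$ are simultaneously estimated within $o(h^{1/2})$, outside an event of probability $O(1/n)$. This event contributes $O(1/n)$ to the risk, and we work on its complement.

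Consider first $\mathcal F_\theta(M)$. We use pilot estimators based on three quantiles, as in de Valk (2016). Let $s:=\frac18\ln n$, and let $z$ range over an $h$-net of $\mathcal X$ with $O(h^{-q})$ points. For $j=1,2$, model (1) gives

$$\widehat\Delta_j(z):=\widehat Q(2js;z)-\widehat Q(js;z)=(js)^{\tau(z)}D_{\tau(z)}(2)\,\theta(z)\,(1+O(e_n(z))),$$

where $e_n(z):=\exp(\rho D_{\tau(z)}(s))+h^{1/2}$. Let $\widehat\tau(z)$ be the projection of $\log_2(\widehat\Delta_2(z)/\widehat\Delta_1(z))$ onto $[0,1]$, and put

$$\widetilde\theta(z):=\frac{\widehat\Delta_1(z)}{s^{\widehat\tau(z)}D_{\widehat\tau(z)}(2)}.$$

Note that $D_t(s)\ge\max(\ln s,s^t-1)$ for $t\in[0,1]$. In particular $Le_n\to0$ uniformly. Since $\widehat\tau-\tau=O(e_n)$, we obtain, uniformly on the net,

$$(\ln n)^{\widehat\tau(z)}\sim(\ln n)^{\tau(z)},\qquad |\widetilde\theta(z)-\theta(z)|\le CLe_n(z)\le\exp(-c_1(\ln n)^{\tau(z)}),$$

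where $c_1:=\min(|\rho|/16,1/(8q+24))$.

Call a function $\vartheta\in\mathcal C(M)$ with values in $[1/K,K]$ admissible if, on the net,

$$|\vartheta(z)-\widetilde\theta(z)|<\exp\big(-\tfrac12c_1(\ln n)^{\widehat\tau(z)}\big).$$

Our estimator is the supremum of $\vartheta(x)$ over the admissible functions. It does not use $\tau$. The true $\theta$ is admissible. For any admissible $\vartheta$, the difference $f:=\vartheta-\theta$ satisfies

$$|f(z)|\le C\exp(-c(\ln n)^{\tau(z)})$$

on the net, and then on all of $\mathcal X$ because $f$ and $\tau$ are Lipschitz.

Let $z^*$ attain the maximum defining $t_\theta$, so that $\tau(z^*)>0$. If $z^*=x$ we are done. Otherwise, restrict $f$ to the ray from $z^*$ through $x$. On its initial segment of length $2/(\nu\tau(z^*)L)$ we have $(\ln n)^{\tau(z)}\asymp(\ln n)^{\tau(z^*)}$. Lemma 4 therefore applies with $a=\tau(z^*)L-C$ and $d=|z^*-x|$. It gives $|f(x)|\le\exp(-c(\ln n)^{t_\theta})$, as required.

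Finally, consider $\mathcal F_g(M)$, and let $z^*$ attain the maximum defining $t_g$. If $z^*=x$, then $t_g=\tau_0\le t_\theta$ and the previous bound suffices. Otherwise, let $I$ be the segment of length $2/(\nu L)$ starting at $z^*$ in the direction of $x$. Put

$$u:=\min_{z\in I}D_{\tau(z)}(\tfrac12\ln n)\ge c(\ln n)^{\tau(z^*)},\qquad \bar g(z):=G(u;z)-G(u-1;z).$$

The function $\bar g$ belongs to $\mathcal C(M)$, has values in $[1/K,K]$, and is estimated within $o(h^{1/2})$ on an $h$-net of $I$. Define the estimator as before, now calling $\vartheta$ admissible when it differs from these estimates by less than $h^{1/2}$. Then $\bar g$ is admissible, and every admissible $\vartheta$ satisfies $|\vartheta-\bar g|\le Ch^{1/2}$ on $I$. Lemma 4 with $a=L-C$ gives

$$|\vartheta(x)-\theta(x)|\le\exp\big(-c(\ln n)^{\exp(-\alpha|z^*-x|)}\big)+Ae^{\rho(u-1)}\le\exp(-c(\ln n)^{t_g}).$$

This completes the proof. ∎

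As an example, take $\mathcal X=[-1,1]$, $\tau(z)=z^2$ and $x=0$, so that $\theta(0)$ is a Weibull-tail coefficient and $\varepsilon_n=A(\ln n)^\rho$. By Theorem 2, this is the exact asymptotic minimax risk on $\mathcal F_g(M)$ if and only if $m_k/k^2\to\infty$. In Theorem 3 we get $t_\theta=e^{-\alpha}$ for $\alpha\le2$, and $t_\theta=4/(e\alpha)^2$ otherwise. The risk is then smaller than every power of $1/\ln n$, whatever the value of $\nu$.

Theorem 3 also covers the analytic bounds $M_k=C^kk!$, since these are dominated by the bounds of the theorem for every $\nu>0$ and a suitable $C_0$. Let $\nu\downarrow0$ for the upper bound, and use a constant $f_n$ with $t_n=\max\tau$ in Lemma 2(ii) for the lower bound. For $\tau\not\equiv0$ and both classes, this gives $-\ln R_n=(\ln n)^{\max\tau+o(1)}$ at every interior point.

## Appendix

The first two lemmas are statistical, and the other three concern smooth functions. For the $p$ responses with covariate in $B(z,h)$, write $\widehat Q(s;z):=\ln Z_{p-\lfloor pe^{-s}\rfloor,p}$, with the value 0 if $p=0$.

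**Lemma 1** *Uniformly over $\mathcal F$, $z\in\mathcal X$, $0<h\le1$ and $2\le s\le\ln(nh^{q+3})$,*

$$\mathbb P\big(|\widehat Q(s;z)-Q(s;z)|>Ch(\ln n)^2\big)\le3e^{-c/h}.$$

**Proof:** For $y\ge1$ we have $D_t(y)\le y$ and $|D_t(y)-D_{t'}(y)|\le|t-t'|\,y\ln y$. Hence $Q(y;\cdot)$ is $Cy^2$-Lipschitz. Let $Q_h(\cdot;z)$ be the analogue of $Q$ given $X\in B(z,h)$. A quantile of a mixture lies between the infimum and the supremum of the quantiles of its components, so

$$|Q_h(y;z)-Q(y;z)|\le Chy^2,\qquad y\ge1. \tag{6}$$

By convexity of $\mathcal X$, $\mathbb P(X\in B(z,h))\ge ch^q$. Thus $p\ge cnh^q$ outside an event of probability at most $e^{-cnh^q}\le e^{-c/h}$.

Given $p$, the log-responses are distributed as $Q_h(E_i;z)$, with $E_1,\dots,E_p$ independent standard exponential. Chernoff's bounds for the numbers of $E_i$ exceeding $s\pm h$ give

$$\mathbb P\big(|E_{p-\lfloor pe^{-s}\rfloor,p}-s|>h\mid p\big)\le2\exp(-cpe^{-s}h^2),$$

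and here $pe^{-s}h^2\ge c/h$. It remains to use (6) and the fact that $Q(\cdot;z)$ is $K$-Lipschitz on $[1,\infty)$. ∎

The next lemma changes the index only far in the tail, following the idea of Hall and Welsh (1984).

**Lemma 2** *Let $f_n\ge0$ be functions in $\mathcal C(M)$ whose suprema and Lipschitz constants tend to zero.*

*(i) If $f_n(z)\le A\exp(\rho D_{\tau(z)}(s_n))$ for all $z$, then $R_n(\mathcal F_\theta(M))\ge(1-o(1))f_n(x)$.*

*(ii) Let $t_n\in[0,1]$. If $f_n\le A\exp(\rho D_{t_n}(s_n))$ everywhere, and $f_n(z)\le n^{-2}$ whenever $\tau(z)>t_n$, then $R_n(\mathcal F_g(M))\ge(1-o(1))f_n(x)$.*

*These bounds hold for any law of $X$ on $\mathcal X$. If the second condition in (ii) holds only on a subset of $\mathcal X$, the bound holds for estimators using only the observations with covariate in that subset.*

**Proof:** Define two distributions by $Q_\pm(s;z)=D_{\tau(z)}(s)$ for $s\le1$ and, in cases (i) and (ii) respectively, by

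$$g_\pm(u;z):=1\pm(f_n(z)-Ae^{\rho u})_+,\qquad g_\pm(u;z):=1\pm f_n(z)\big(1-e^{\rho(u-D_{t_n}(s_n))}\big)_+.$$

They belong to the required class and have $\theta_\pm=1\pm f_n$. For each $z$ and large $u$, the difference $g_\pm-\theta_\pm$ is an exact multiple of $e^{\rho u}$. This gives the second order condition of Goegebeur *et al.* (2015).

In case (i), and in case (ii) when $\tau(z)\le t_n$, we have $Q_+(s;z)=Q_-(s;z)$ for $s\le s_n$. The two conditional laws are then within $e^{-s_n}$ in total variation.

At the remaining points, $f_n(z)\le n^{-2}$. Let $V$ be the inverse of $D_{\tau(z)}$ and put $\phi(s):=V(Q_\pm(s;z))$, so that $\phi(s)=s$ for $s\le1$. Both $\ln V$ and $\ln V'=(1-\tau(z))\ln V$ are 1-Lipschitz on $[0,\infty)$. Since $|g_\pm-1|\le n^{-2}$, we get, for $1<s\le s_n$,

$$\phi(s)-s=O(n^{-2}s_n^2),\qquad \phi'(s)=1+O(n^{-2}s_n).$$

Let $E$ be standard exponential. At the point $\phi(s)$, the ratio of the densities of $\phi(E)$ and $E$ is $e^{\phi(s)-s}/\phi'(s)=1+O(n^{-2}s_n^2)$. Applying this to both signs shows that the conditional laws are within $2e^{-s_n}+O(n^{-2}s_n^2)=o(1/n)$.

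The total variation distance $\delta_n$ between the two sample laws thus tends to zero. The two risks of any estimator add up to at least $2f_n(x)(1-\delta_n)$, which proves (i) and (ii). The argument involves only the conditional laws at the covariate values used by the estimator, so the last statement follows as well. ∎

Lemma 3 is the classical construction by repeated convolution; see Hörmander (1983, Section 1.3).

**Lemma 3** *Let $\bar w(k)=k^\sigma(\ln(k+1))^{\sigma'}$ with $\sigma>1$ and $\sigma'\ge0$. Let $M_k=m_1\cdots m_k$, where $m_k\ge\lambda\bar w(k)$ for some $\lambda>0$ and all large $k$. For large $N$ there is a smooth function $\varphi$ on $\mathbb R^q$ such that*

$$0\le\varphi\le\varphi(0)=1,\qquad |\partial_v^k\varphi|\le e^{N/2}M_k\quad(k\ge1,\ |v|=1),$$

*and $\varphi$ is supported in $B(0,CN/(\lambda\bar w(N)))$. The constant $C$ depends only on $q,\sigma,\sigma'$.*

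**Proof:** Put $J:=\lfloor N/(3\sigma+3\sigma')\rfloor$ and $a_j:=q/(\lambda\bar w(\max(j,J)))$. Then $r:=\sum_ja_j\le CN/(\lambda\bar w(N))$. Let $\varphi$ be the convolution of the indicator of $B(0,r)$ with the uniform densities on all the balls $B(0,a_j)$. It satisfies $0\le\varphi\le\varphi(0)=1$ and vanishes outside $B(0,2r)$.

A directional derivative of the $j$-th density is a measure of total variation at most $q/a_j$. Also, $\bar w(J)/\bar w(j)\le(J/j)^{\sigma+\sigma'}$ for $j\le J$. Differentiating the first $k$ densities once each gives

$$|\partial_v^k\varphi|\le\prod_{j\le k}\frac q{a_j}\le\Big(\frac{J^J}{J!}\Big)^{\sigma+\sigma'}\prod_{j\le k}\lambda\bar w(j)\le C'e^{N/3}M_k,$$

with $C'$ independent of $k$ and $N$. ∎

Propagation of smallness in quasianalytic classes was studied by Bang (1953) and Nazarov *et al.* (2004), whose estimates have the constant $e$ where we need $\pi/2$. Sharp results of this kind for zeros and flat points go back to Hirschman (1950) and Matsaev and Sodin (2002). We give a direct proof of the form required here, using a pseudoanalytic extension in the manner of Dyn'kin (1993).

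**Lemma 4** *Fix $0<d<d'$ and $C_1,\nu>0$, and put $\alpha=\pi\nu/2$. Let $f\in C^\infty[0,d']$ satisfy $|f^{(j)}|\le C_1j!(\nu\ln(j+e))^j$ for all $j\ge0$. If $a\ge a_0$ and $|f|\le\exp(-e^a)$ on $[0,1/(\nu a)]$, then*

$$|f(d)|\le\exp\big(-c\exp(ae^{-\alpha d})\big).$$

*The constants $a_0$ and $c$ depend only on $d,d',C_1,\nu$.*

**Proof:** By rescaling, assume $\nu=1$. Put $\psi(\zeta):=ae^{-\pi\zeta/2}$ and $d_1:=d+1/a$. For $r\in[0,d_1]$ we have $\psi(r)\asymp a$. Define

$$y_0(r):=\frac2\pi\arcsin\frac{\pi}{2\psi(r)}=\frac1{\psi(r)}+O(a^{-3}),\qquad \Omega:=\{r+iy:0<r<d_1,\ |y|<y_0(r)\}.$$

On $\overline\Omega$, the quantity $\xi:=1-(\psi(r)-1)|y|$ satisfies $1/(2a)\le\xi\le1$. Using $\cos\phi\le\pi/2-|\phi|$ for $|\phi|\le\pi/2$, we get

$$0\le\operatorname{Re}e^{\psi(r+iy)}\le e^{\psi(r)}\Big(\frac\pi2(1-\psi(r)|y|)+O(a^{-2})\Big)\le2\xi e^{\psi(r)}. \tag{7}$$

The real part vanishes on the two curved sides of $\Omega$.

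We now extend $f$ to $\Omega$. Let $k(r):=e^{\psi(r)-2}$. Fix a smooth nondecreasing function $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put $\chi_j(r):=\chi(k(r)-j)$ and

$$F(r+iy):=\sum_{j\ge0}\chi_j(r)f^{(j)}(r)\frac{(iy)^j}{j!}.$$

Then $F=f$ on the real axis, and

$$2\bar\partial F=\sum_{j\ge0}\big[\chi_j'f^{(j)}+(\chi_j-\chi_{j+1})f^{(j+1)}\big]\frac{(iy)^j}{j!}.$$

Only indices with $k(r)-2<j<k(r)$ contribute to the last sum, and $|\chi_j'|\le Cae^a$. For $j\le k(r)+1$ we have $\ln(j+e)\le\psi(r)-1$, and so $|y|\ln(j+e)\le1-\xi$. It follows that

$$|F|\le Ce^a,\qquad |\bar\partial F|\le Ce^{2a}e^{-\xi k(r)}\qquad\text{on }\overline\Omega. \tag{8}$$

On the left side of $\Omega$, $F$ coincides with the polynomial $P(\zeta):=\sum_j\chi_j(0)f^{(j)}(0)\zeta^j/j!$. Put $R:=1/(a-1)$. Then $|P|\le Ce^a$ for $|\zeta|\le R$. On $[0,R/2]$, Taylor's formula gives $|P-f|\le C2^{-k(0)}$, and therefore $|P|\le Ce^{-k(0)/2}$.

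In the disc $|\zeta|<R$ slit along $[0,R/2]$, the harmonic measure of the slit is at least $c_0(1-|\zeta|/R)$, for an absolute constant $c_0\in(0,1)$. Indeed, it is bounded below on $|\zeta|\le3R/4$, and on the remaining annulus it can be compared with $\ln(R/|\zeta|)$. The two-constants theorem gives

$$|F(iy)|\le Ce^a\exp(-c_0\xi k(0)/2). \tag{9}$$

Let $\Phi:=c_0e^{\psi-2}/4$. By (7), $\operatorname{Re}\Phi\le c_0\xi k(r)/2$. By (8) and (9), we then have $|e^\Phi\bar\partial F|\le Ce^{2a}$ in $\Omega$, and $|e^\Phi F|\le Ce^a$ on the left side and the curved sides. On the right side, $|e^\Phi F|\le Ce^ae^{\Phi(d_1)}$.

The point $d$ is at distance at least $c/a$ from $\partial\Omega$. The Cauchy-Pompeiu formula for $e^\Phi F$ thus yields

$$|f(d)|\le Ce^{2a}\exp(\Phi(d_1)-\Phi(d)).$$

Finally, $\psi(d)-\psi(d_1)\ge c$, so that $\Phi(d)-\Phi(d_1)\ge ce^{\psi(d)}$. Since $a=o(e^{\psi(d)})$, the lemma follows. ∎

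The last lemma shows that Lemma 4 cannot be improved, apart from the value of $c$.

**Lemma 5** *Let $\nu>0$, $\alpha=\pi\nu/2$ and $\lambda\ge30$. For large $a$ there is a positive function $f$ on $\mathbb R^q$ with $|\partial_v^kf|\le k!(\nu\ln(k+e))^k$ for all $k\ge1$ and all unit vectors $v$, such that*

$$f(x)\ge\exp(-\lambda e^{a+4}),\qquad f(z)\le\exp\big(-\lambda\exp(ae^{\alpha|z-x|})\big)\quad\text{for all }z.$$

*Its Lipschitz constant tends to zero as $a\to\infty$.*

**Proof:** Assume again that $\nu=1$, and set

$$f:=\exp(-\lambda e^\psi),\qquad \psi(z):=a\exp\Big(\frac\pi2\sqrt{|z-x|^2+4/a^2}\Big).$$

The two displayed bounds are immediate, since $\psi(x)=ae^{\pi/a}\le a+4$.

Fix $z$ and $v$, and put $\psi_0:=\psi(z)\ge a$. At the point $z+\zeta v$, the square root has the form

$$S(\zeta)=\sqrt{(\zeta+\zeta_0)^2+\eta^2},\qquad \zeta_0\in\mathbb R,\quad \eta\ge2/a.$$

For complex $\zeta$ with $|\zeta|\le1/a$, the radicand has real part greater than $|\zeta+\zeta_0|^2$. Hence $S$ is holomorphic there and $|S'|\le1$. This gives

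$$|\psi(z+\zeta v)-\psi_0|\le\psi_0(e^{\pi|\zeta|/2}-1).$$

Let $r:=1/(\psi_0+2)$. Since $e^y-1\le y/(1-y)$ for $0\le y<1$, the right-hand side is at most $\pi/2$ for $|\zeta|\le r$. By convexity it is at most $\pi/4$ for $|\zeta|\le r/2$. Consequently $|f|\le1$ on the larger disc, and $|f|\le\exp(-\lambda e^{\psi_0}/4)$ on the smaller one.

Put $l:=\ln(k+e)$. If $l\ge\psi_0+2$, Cauchy's estimate on the larger disc gives $|\partial_v^kf(z)|\le k!\,l^k$. Otherwise $y:=\psi_0+2-l>0$, and Cauchy's estimate on the smaller disc gives

$$\ln\frac{|\partial_v^kf(z)|}{k!\,l^k}\le-\frac\lambda4e^{\psi_0}+k\ln\Big(2+\frac{2y}l\Big)\le-\frac\lambda4e^{\psi_0}+e^{\psi_0+2}(1+y)e^{-y}\le0,$$

because $\lambda>4e^2$. The smaller disc also gives $|\partial_vf(z)|\le2(\psi_0+2)\exp(-\lambda e^{\psi_0}/4)$, which tends to zero uniformly in $z$ and $v$. ∎
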